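\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A Sharp Condition for Convergence of Temporal-Difference Learning\\ with Adam and RMSProp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On-policy temporal-difference (TD) learning with linear features converges when its step size is a scalar. In practice the update is passed through Adam or RMSProp, and the known guarantees for adaptive TD both modify the optimizer and project the iterates. We determine when the coordinate-wise, unprojected algorithm converges. Let the base learning rate be $\eta/t^s$ and the second-moment parameter be $1-a/t^r$, with $0<r\le 2s<2$. Zou et al.\ showed that all these schedules are safe for non-convex minimization. We prove that TD converges almost surely on every finite on-policy problem if and only if $r>1$, or $r=1$ and $a\le 2(1-s)$. The AdaGrad schedule lies exactly on the boundary. Under this condition the averaged iterate has squared error $O(\log\log T/T)$ along a single Markov trajectory. For the other schedules, and for a constant second-moment parameter, we construct on-policy problems on which the iterates tend to infinity along every sample path. The analysis rests on viewing Adam as weighted AdaGrad.
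\end{abstract}

\section{Introduction}

Policy evaluation asks for the discounted value function of a Markov chain $(S_t)$ with rewards $R(Z_t)$, where $Z_t=(S_t,S_{t+1})$. Given features $\phi(\cdot)\in\mathbb R^d$ and a discount factor $\gamma\in[0,1)$, TD learning \cite{sutton} iterates $x_{t+1}=x_t-\alpha_t g(x_t,Z_t)$ with
\begin{equation}\label{td}
g(x,Z_t)=\phi(S_t)\big[(\phi(S_t)-\gamma\phi(S_{t+1}))^\top x-R(Z_t)\big]=:A(Z_t)x-b(Z_t).
\end{equation}
Let $A$ and $b$ be the stationary means of $A(Z_t)$ and $b(Z_t)$. Tsitsiklis and Van Roy \cite{tvr} proved that $x_t\to x^*:=A^{-1}b$ almost surely under Robbins--Monro step sizes. Finite-time bounds came later \cite{brs,sy,lo}. The classical examples of divergence use off-policy sampling or nonlinear approximation \cite{baird,tvr}.

Implementations usually hand $g(x_t,Z_t)$ to a coordinate-wise method such as AdaGrad \cite{duchi}, RMSProp \cite{rmsprop} or Adam \cite{adam}. Does the theorem of Tsitsiklis and Van Roy survive? The lack of such a guarantee was pointed out in \cite{xiong,sun}. The difficulty is that $A$ is not symmetric, so there is no objective function for every preconditioner to decrease. Earlier work falls into three groups.

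\smallskip\noindent{\bf (C1) Modifying the optimizer and projecting.}
Xiong et al.\ \cite{xiong} replace Adam by AMSGrad \cite{reddi}, project onto a bounded set, and obtain the rate $O(\log T/\sqrt T)$. Sun et al.\ \cite{sun} use one scalar AdaGrad accumulator for all coordinates and obtain $\widetilde O(1/\sqrt T)$. They also project, and note that their analysis needs the projection. These are the closest results that we know of.

\smallskip\noindent{\bf (C2) Designing a preconditioner for TD.}
Romoff et al.\ \cite{romoff} propose a Jacobi preconditioner. Their theory concerns a fixed preconditioner and tabular expected updates.

\smallskip\noindent{\bf (C3) Assuming a gradient field.}
In minimization, the divergence of Adam found by Reddi et al.\ \cite{reddi} is cured by lengthening the memory of the second moment \cite{zou,zhang}. Zou et al.\ \cite{zou} rewrite Adam as AdaGrad with weights and give a sufficient condition that admits all the schedules in the abstract. An and Huo \cite{anhuo} prove a central limit theorem for an averaged Adam variant in strongly convex minimization, assuming confined iterates.

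\smallskip
We take the weighted AdaGrad form and its logarithmic estimate from \cite{zou}, and apply them to the non-gradient field \eqref{td}. The size of the weights turns out to decide stability. Our contributions are as follows.
\begin{itemize}
\item[(1)] We give a condition {\bf (SC)} on the schedule under which TD with Adam or RMSProp converges almost surely from every initial point. The samples are Markovian, the momentum is constant, and the iterates are neither projected nor assumed bounded.
\item[(2)] We show that the averaged iterate then has squared error $O(\log\log T/T)$. For $s>1/2$ it has the same limit law as averaged plain TD.
\item[(3)] We prove that {\bf (SC)} is necessary throughout the family of schedules in \cite{zou}, including the constant $2(1-s)$. Coordinate-wise scaling alone can therefore destabilize on-policy linear TD.
\end{itemize}

\section{Generic Adam for TD Learning}

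Products, quotients, roots and inequalities of vectors are coordinate-wise. Fix $\beta\in[0,1)$, $\epsilon>0$, and sequences $\alpha_t>0$ and $\theta_t\in(0,1)$. Starting from $x_1\in\mathbb R^d$, $m_0=0$ and any $v_0\ge0$, \emph{Adam-TD} computes $g_t=g(x_t,Z_t)$ and
\begin{equation}\label{alg}
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t, &\qquad v_t&=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\\
h_t&=\sqrt{v_t}+\epsilon, & x_{t+1}&=x_t-\alpha_tm_t/h_t .
\end{aligned}
\end{equation}
This is the Generic Adam of \cite{zou} with the usual stabilizer $\epsilon$ of \cite{adam}. RMSProp is the case $\beta=0$.

\subsection{Weighted AdaGrad Perspective}

Following \cite{zou}, put $\rho_t=1-\theta_t$, $W_t=\prod_{i\le t}\theta_i^{-1}$ and $w_t=W_t-W_{t-1}=\rho_tW_t$. Then
\begin{equation}\label{weighted}
W_tv_t=v_0+\sum_{i\le t}w_ig_i^2,\qquad\text{so}\qquad H_t:=\sqrt{W_t}\,h_t\ \text{ is non-decreasing in every coordinate.}
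\end{equation}
The AdaGrad schedule is $w_t=1$, $\alpha_t\asymp t^{-1/2}$. A constant $\theta_t$ gives exponentially growing weights.

\section{Main Results}

A \emph{problem} consists of a chain, rewards, features and a discount factor such that:
\begin{description}
\item[(A1)] The chain is finite and irreducible. Its initial state is arbitrary.
\item[(A2)] The feature vectors span $\mathbb R^d$.
\end{description}
By stationarity and Cauchy--Schwarz, $\langle x,Ax\rangle\ge(1-\gamma)\mathbb E(\phi^\top x)^2\ge\mu\norm x^2$ for some $\mu>0$. We call such a matrix positive definite even when it is not symmetric. For the convergence theorem we restrict the parameters as follows.
\begin{description}
\item[(R1)] $\theta_t$ is non-decreasing and $\beta^2<\lim_t\theta_t$.
\item[(R2)] $\alpha_t$ is non-increasing and $\alpha_t\asymp t^{-s}$ for some $0<s<1$.
\item[(R3)] $\alpha_t/\sqrt{1-\theta_t}$ is bounded.
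\end{description}
Restrictions (R1) and (R3) are implied by those of \cite{zou}. The new requirement is:
\begin{description}
\item[(SC)] $\sqrt{W_t}/(t\alpha_t)$ is almost non-increasing. That is, for some constant $C_0$,
\[
\frac{\sqrt{W_T}}{T\alpha_T}\le C_0\,\frac{\sqrt{W_t}}{t\alpha_t}\qquad\text{for all }t\le T.
\]
\end{description}

\begin{theorem}\label{conv}
Assume (R1)--(R3) and {\bf (SC)}. For every problem and every $x_1$, almost surely
\[
\norm{x_t-x^*}^2=O(\alpha_t\log t).
\]
\end{theorem}

\begin{corollary}\label{avg}
Under the same hypotheses, $\bar x_T=\frac1T\sum_{t\le T}x_t$ satisfies $\norm{\bar x_T-x^*}^2=O(\log\log T/T)$ almost surely. If $s>1/2$, then
\[
\sqrt T(\bar x_T-x^*)\Rightarrow\mathcal N(0,A^{-1}\Sigma A^{-\top}),
\]
where $\Sigma$ is the asymptotic covariance of $T^{-1/2}\sum_{t\le T}g(x^*,Z_t)$.
\end{corollary}

The covariance is the Polyak--Ruppert covariance \cite{pj}. These rates improve on the $\widetilde O(1/\sqrt T)$ of {\bf (C1)}. They are almost sure statements with path-dependent constants, whereas the bounds in \cite{xiong,sun} are finite-time bounds in expectation.

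\subsection{The Exact Range of Convergent Schedules}

Consider the family
\begin{equation}\label{family}
\alpha_t=\eta/t^s,\qquad \theta_t=1-a/\max(t,K)^r,
\end{equation}
where $\eta>0$, $0\le s<1$, $r\ge0$, $0<a<K^r$, and $\beta^2<\lim_t\theta_t$. We say that Adam-TD \emph{escapes} if $\norm{x_t}\asymp t^{1-s}$ as $t\to\infty$ on every sample path. The problems in the next two theorems have aperiodic chains and zero rewards, so $x^*=0$.

\begin{theorem}\label{short}
Use \eqref{family} with $r<1$.
\begin{itemize}
\item[(i)] There are a single problem with $d=2$ and a number $a_*>0$ with the following property. Whenever $r>0$, or $r=0$ and $a\le a_*$, Adam-TD escapes from every $x_1$ of sufficiently large norm.
\item[(ii)] If $r=0$, then for any $a$, $\beta$ as above and any $\gamma\in(0,1)$, the same conclusion holds on a problem with $d=1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{critical}
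Let $\alpha_t=\eta/t^s$ with $0\le s<1$, and let $1-\theta_t=a/t+O(t^{-2})$ with $a>2(1-s)$. There are a problem and a vector $\hat x$, depending only on $(1-s)/a$, such that for any $\eta,\beta,\epsilon,v_0$, Adam-TD escapes from $x_1=X\hat x$ for all sufficiently large $X$.
\end{theorem}

\begin{corollary}[Necessary and sufficient condition]\label{iff}
Use \eqref{family} with $0\le r\le 2s$. Then Adam-TD converges almost surely to $x^*$, on every problem and from every $x_1$, if and only if {\bf (SC)} holds. Equivalently,
\[
r>1,\qquad\text{or}\qquad r=1\ \text{ and }\ a\le 2(1-s).
\]
\end{corollary}

\begin{remark}
We record the consequences for some familiar methods.
\begin{itemize}
\item {\bf AdaGrad schedule.} With $w_t=1$ and $\alpha_t=\eta/\sqrt t$, Adam-TD converges for every $\eta>0$ and $\beta<1$.
\item {\bf Polynomial weights.} Let $w_t=t^p$ and $\alpha_t=\eta/\sqrt t$. In minimization, every $p\ge0$ gives the rate $O(\log T/\sqrt T)$ \cite{zou}. For TD, every $p>0$ can diverge, since $a=p+1$.
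\item {\bf Adam and RMSProp with constant $\theta$.} In Theorem \ref{short}(i) the problem is fixed before the hyperparameters. Moving $\theta$ closer to $1$, the remedy in minimization \cite{zhang}, does not restore global convergence.
\end{itemize}
The rewards $R(Z_t)=(\phi(S_t)-\gamma\phi(S_{t+1}))^\top x^*$ translate the iteration by $x^*$. So the examples can equally start from $x_1=0$, with an exactly representable value function.
\end{remark}

\noindent{\bf Comparison with decreasing learning rates.}
The safeguard of \cite{reddi} is that every coordinate of $\alpha_t/h_t$ should be non-increasing. It does not suffice for unprojected TD. Take $\theta_t=t/(t+1)$ and $\alpha_t=\eta t^{-3/4}$. Then $\alpha_t/h_t=\alpha_t\sqrt{t+1}/H_t$ is decreasing and $\alpha_t$ satisfies the Robbins--Monro conditions, yet Theorem \ref{critical} applies.

\section{Insights for Divergence}

This section is informal; the proofs are in the appendix. Let $x^*=0$. In continuous time, without sampling error or momentum, \eqref{alg} becomes $\dot x=-\alpha\sqrt W\,Ax/H$. The customary energy $\sum_kH_kx_k^2$ increases whenever $H$ does. We measure the residual in the inverse metric instead, in the manner of Krasovskii's method \cite{khalil}. With $p=Ax/H$,
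\begin{equation}\label{dual}
\Psi=\sum_k\frac{(Ax)_k^2}{H_k},\qquad
\dot\Psi=-2\alpha\sqrt W\,\langle p,Ap\rangle-\sum_kp_k^2\dot H_k\le0 .
\end{equation}
Thus $\norm x^2\lesssim\max_kH_k$. Since $H$ is at most of order $\sqrt W$ times the largest past value of $\norm x$, we get $\norm{x_t}\lesssim\sqrt{W_t}$. The first term of $\dot\Psi$ then contracts at a rate of at least order $\alpha_t/\sqrt{W_t}$. Under {\bf (SC)} this is at least of order $1/t$, which is not integrable.

To show sharpness we must make both terms in \eqref{dual} negligible. The first is small when $A$ is nearly a rotation generator. The second is small when $H_k$ grows only while $(Ax)_k$ is close to zero. This calls for noise concentrated in a narrow range of directions of $x$, whereas the second moments of TD updates are quadratic forms. We overcome this with auxiliary features, whose own Adam dynamics compute the required nonlinear function.

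\section{Conclusions}

Within the schedules of \cite{zou}, on-policy linear TD with Adam or RMSProp is globally convergent exactly when $\sqrt{W_t}$ grows no faster than $t\alpha_t$. Our convergence proof uses $\epsilon>0$, a finite chain and (R3), and we make no convergence claim without them. The examples of Theorems \ref{short}(i) and \ref{critical} use discount factors close to $1$. The threshold for a prescribed discount factor or dimension is not determined here.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{lemmas} contains three lemmas for convergence and three for divergence. Section \ref{proofs} proves the main results.

\paragraph{Notations}
Write $e_t=x_t-x^*$ and $\Delta_t=x_{t+1}-x_t$. The chain $(Z_t)$ is irreducible on the finite set of possible transitions, and $\pi$ is its stationary law. Let $G_k(x)=\max_z|g_k(x,z)|$, which is Lipschitz in $x$. Constants $c,C>0$ may change from line to line. We often use
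\begin{equation}\label{mom}
m_t-g_t=\tfrac{\beta}{1-\beta}(m_{t-1}-m_t).
\end{equation}
We also use Abel's inequality: if the partial sums of $(d_j)$ are bounded by $B$, then
\begin{equation}\label{abel}
\Big|\sum_jc_jd_j\Big|\le B\Big(\max_j|c_j|+\sum_j|c_{j+1}-c_j|\Big).
\end{equation}

\section{Key Lemmas}\label{lemmas}

Under (R2), condition {\bf (SC)} says that $\sqrt{W_T/W_t}\le C(T/t)^{1-s}$. Together with \eqref{weighted}, this gives
\begin{equation}\label{doubling}
W_t=O(t^2),\qquad W_{2t}\le CW_t,\qquad h_i\le Ch_j\quad(j/2\le i\le j).
\end{equation}
The first lemma adapts estimates of \cite{zou}.

\begin{lemma}\label{logpot}
Under (R1), $|m_t|/h_t\le C\rho_t^{-1/2}$, where $C$ depends only on $\beta$ and $(\theta_t)$. Under the hypotheses of Theorem \ref{conv}, we also have $\norm{h_t}=O(t)$ and
\[
\sum_{t\le T}\big(\alpha_t^2\norm{g_t/h_t}^2+\norm{\Delta_t}^2\big)=O(\log T).
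\]
\end{lemma}
\begin{proof}
Choose $\beta^2<\theta'<\lim\theta_t$ and put $q=\beta/\sqrt{\theta'}<1$. For $i\le t$, \eqref{weighted} gives $h_i\le\sqrt{W_t/W_i}\,h_t\le C(\theta')^{-(t-i)/2}h_t$. Hence
\begin{equation}\label{convol}
|m_t|/h_t\le C\sum_{i\le t}q^{t-i}|g_i|/h_i .
\end{equation}
The first claim follows from $|g_i|/h_i\le\rho_i^{-1/2}\le\rho_t^{-1/2}$. By (R3) the steps are then bounded, so $x_t$ and $h_t$ are $O(t)$.

The vector $V_t=W_t(v_t+\epsilon^2)$ satisfies
\[
\rho_tg_t^2/h_t^2\le(V_t-V_{t-1})/V_t\le\log(V_t/V_{t-1}).
\]
Summing and using (R3) bounds $\sum\alpha_t^2\norm{g_t/h_t}^2$. Since $\alpha_t$ is non-increasing, \eqref{convol} and Young's convolution inequality then bound $\sum\norm{\Delta_t}^2$.
\end{proof}

Next we extend this estimate from the observed transition to all transitions.

\begin{lemma}\label{path}
Under the hypotheses of Theorem \ref{conv}, almost surely there is a constant $C$ such that
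\begin{equation}\label{disc}
\Big|\sum_{j=t}^{t+n-1}\big(1_{\{Z_j=z\}}-\pi(z)\big)\Big|\le C\sqrt{n\log(t+n)}\qquad\text{for all }t,n\ge1\text{ and all }z.
\end{equation}
On every such path, $\sum_{t\le T}\alpha_t^2\norm{G(x_t)/h_t}^2=O(\log^3T)$.
\end{lemma}
\begin{proof}
By the Poisson equation of a finite irreducible chain, the sum in \eqref{disc} is a martingale with bounded increments plus a bounded term. Azuma's inequality and Borel--Cantelli give \eqref{disc}.

It follows that for large $t$, every $z$ occurs in $[t-\ell,t]$, where $\ell=\lceil C\log t\rceil$. Therefore
\[
G_k(x_t)\le\max_{t-\ell\le i\le t}|g_{i,k}|+C\sum_{i=t-\ell}^{t}\norm{\Delta_i}.
\]
By \eqref{doubling} and $h_t\ge\epsilon$,
\[
\alpha_t^2\norm{G(x_t)/h_t}^2\le C\sum_{i=t-\ell}^t\big(\alpha_i^2\norm{g_i/h_i}^2+\ell\norm{\Delta_i}^2\big).
\]
Sum over $t$ and apply Lemma \ref{logpot}.
\end{proof}

We now prove a discrete form of \eqref{dual}. Given $\kappa\in(0,1]$, split time into blocks $I_n=[t_n,t_{n+1})$, each ending as soon as $\sum_{j\in I_n}\alpha_j\ge\kappa$. For large $n$ this sum is at most $2\kappa$, and $|I_n|\le C/\alpha_{t_n}\le t_n$. Also $n\asymp t_n^{1-s}$. Define
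\[
\lambda_n=\sum_{j\in I_n}\alpha_j\sqrt{W_j},\quad
D_n=\frac1{\lambda_n}\sum_{j\in I_n}\frac{\alpha_j}{h_j},\quad
\Psi_n=\sum_kD_{n,k}(Ae_{t_n})_k^2,\quad
M_n=1+\max_{j\le t_{n+1}}\norm{e_j}.
\]
The vector $D_n$ is a weighted average of $1/H_j$ over $I_n$. Hence $D_{n+1}\le D_n$ by \eqref{weighted}.

\begin{lemma}\label{block}
Assume the hypotheses of Theorem \ref{conv} and fix a path satisfying \eqref{disc}. For small enough $\kappa$, there are $c\in(0,1)$, $C$ and numbers $\zeta_n\ge0$ such that, for large $n$,
\begin{gather}
\Psi_{n+1}\le(1-c/M_n)\Psi_n+C\zeta_n^2/\sqrt{W_{t_n}},\label{b1}\\
\max_{t_n\le j\le t_{n+1}}\norm{e_j}^2\le C\big(M_n\sqrt{W_{t_n}}\,\Psi_n+\zeta_n^2\big),\label{b2}\\
\sum_{i\le n}\zeta_i^2\le C\log^5n,\qquad \zeta_n^2\le CM_n^2\alpha_{t_n}\log t_n.\label{b3}
\end{gather}
\end{lemma}
\begin{proof}
Until $\kappa$ is fixed, the constants do not depend on it. Write $t=t_n$, $t'=t_{n+1}$, $u=Ae_t$, $c_j=\alpha_j/h_j$, and
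\[
p=\lambda_nD_nu=\sum_{j\in I_n}c_ju,\qquad \delta=\max_{t\le j\le t'}\norm{x_j-x_t}.
\]
Set
\[
\zeta_n=\sqrt{\log t}\sum_{j\in I_n}\frac{\alpha_j\norm{G(x_j)/h_j}}{\sqrt{j-t+1}}+\log t\max_{t-1\le j<t'}\norm{\Delta_j}.
\]
Cauchy--Schwarz and Lemmas \ref{logpot} and \ref{path} give the first bound in \eqref{b3}. The second follows from $\norm{G(x_j)}+\norm{m_j}\le CM_n$ and $|I_n|\le C/\alpha_t$.

Decompose
\[
m_j=u+\underbrace{g(x_t,Z_j)-u}_{\rm(I)}+\underbrace{A(Z_j)(x_j-x_t)}_{\rm(II)}+\underbrace{m_j-g_j}_{\rm(III)} .
\]
We estimate the sum of $c_j$ times each term over an arbitrary initial segment of $I_n$.

For (I), by \eqref{disc} the partial sums in coordinate $k$ up to time $j$ are at most $CG_k(x_t)\sqrt{(j-t+1)\log t}$. Multiplying the summands by the increasing sequence $\sqrt{W_j}$ multiplies this bound by at most $2\sqrt{W_{t'}}$. Now sum by parts against the non-increasing sequence $\alpha_j/H_{j,k}$ and use \eqref{doubling}. The contribution in coordinate $k$ is at most
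\[
C\sqrt{\log t}\sum_{j\in I_n}\frac{\alpha_jG_k(x_t)}{h_{j,k}\sqrt{j-t+1}}\le C\zeta_n+C\delta\sqrt{\alpha_t\log t}\le C\zeta_n+\kappa\delta .
\]
Here we used $G_k(x_t)\le G_k(x_j)+C\delta$ and took $n$ large.

Term (II) contributes at most $C\kappa\delta$.

For (III), use \eqref{mom} and $\Delta_j=-c_jm_j$:
\[
\sum_{j=t}^ic_j(m_{j-1}-m_j)=\Delta_i-\Delta_{t-1}-\sum_{j=t}^i(c_j/c_{j-1}-1)\Delta_{j-1}.
\]
Since $c_j/c_{j-1}\le\theta_1^{-1/2}$, we have $|c_j/c_{j-1}-1|\le C|\log(c_j/c_{j-1})|$. Each coordinate of $c_j=\alpha_j\sqrt{W_j}/H_j$ is a product of three monotone sequences, each bounded above and below by powers of $t$. So $\log c_j$ has total variation $O(\log t)$ on the block, and (III) contributes at most $C\zeta_n$.

The partial sums of $c_ju$ are dominated coordinate-wise by $|p|$. Thus $\delta\le\norm p+C\kappa\delta+C\zeta_n$. For small $\kappa$ we conclude that
\begin{equation}\label{disp}
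\delta\le2\norm p+C\zeta_n,\qquad e_{t'}=e_t-p+E,\qquad\norm E\le C\kappa\norm p+C\zeta_n .
\end{equation}
Using $D_{n+1}\le D_n$ and $\lambda_nD_n\le2\kappa/\epsilon$, we obtain
\[
\lambda_n(\Psi_{n+1}-\Psi_n)\le2\langle p,A(E-p)\rangle+C\kappa\norm{E-p}^2\le-\mu\norm p^2+C\zeta_n^2
\]
if $\kappa$ is small enough. Fix such a $\kappa$. Then $\lambda_n\asymp\sqrt{W_{t}}$. Since $h_j\le CM_n$ on $I_n$, we have $\lambda_nD_n\ge c/M_n$. Hence $\norm p^2/\lambda_n\ge c\Psi_n/M_n$, which proves \eqref{b1}.

The same lower bound on $D_n$ gives $\mu^2\norm{e_t}^2\le\norm u^2\le CM_n\sqrt{W_t}\,\Psi_n$. Together with $\norm p\le C\norm{e_t}$ and \eqref{disp}, this proves \eqref{b2}.
\end{proof}

We turn to divergence. In what follows, $Q=(Q_1,\dots,Q_d)$ is a vector of positive semidefinite quadratic forms on $\mathbb R^d$. A problem is \emph{balanced with moments $(A,Q)$} if it is aperiodic, its rewards vanish, and the partial sums of
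\[
A(Z_t)-A\qquad\text{and of the quadratic forms}\qquad x\mapsto(A(Z_t)x)_k^2-Q_k(x)
\]
are bounded uniformly over all sample paths.

\begin{lemma}\label{realize}
For any positive definite $A$ and any $Q$, there are pairs $(A',Q')$ arbitrarily close to $(A,Q)$ such that some balanced problem has moments $(c_1A',c_2Q')$ with scalars $c_1,c_2>0$.
\end{lemma}
\begin{proof}
A \emph{word} is a list of feature vectors $\psi_1=0,\psi_2,\dots,\psi_P$, with the convention $\psi_{P+1}=0$. Put $A_i=\psi_i(\psi_i-\gamma\psi_{i+1})^\top$. The word has the $A$-sum $\sum_iA_i$ and the $Q$-sum $\sum_i(A_ix)^2$. Both add under concatenation. Multiplying a word by $c$ multiplies them by $c^2$ and $c^4$, respectively.

First take $\gamma=1$. The word $(0,u)$ has $A$-sum $uu^\top$. A fine subdivision of the triangle $0\to u\to w\to0$ has $A$-sum close to $-\oint\psi\,d\psi^\top=(wu^\top-uw^\top)/2$. The matrix $A$ is a finite sum of matrices of these two types. So some word $\mathsf a$ has $A$-sum as close to $A$ as desired.

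Next, walk in small steps from $0$ to the $k$-th unit vector, jump by $-l$, and walk back to $0$ in small steps. As the steps are refined, the $Q$-sum tends to $(l^\top x)^2$ in coordinate $k$ and to zero in the others. So some word $\mathsf q$ has $Q$-sum as close to $Q$ as desired.

Concatenate $n$ copies of $\mathsf a$ with $n^{1/3}\mathsf q$. As $n\to\infty$, the $A$-sum divided by $n$ tends to that of $\mathsf a$. The $Q$-sum divided by $n^{4/3}$ tends to that of $\mathsf q$. Fix a large $n$, and then fix $\gamma<1$ close enough to $1$. Prepend a zero and call the resulting word $\mathsf w$, of length $P$.

The equations $p+q=p^2+q^2=2-1/P$ have a positive solution. Let $\mathsf w'$ be $\sqrt p\,\mathsf w$ followed by $\sqrt q\,\mathsf w$, with one of the two leading zeros deleted. It has length $2P-1$ and the same sums per unit length as $\mathsf w$. Use the first zero of both words as a common state, from which the chain traverses $\mathsf w$ or $\mathsf w'$ with equal probabilities. The two lengths are coprime, so the chain is aperiodic. The centered sums vanish over each traversal, so the problem is balanced. Finally, $A'$ is nonsingular, which implies (A2).
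\end{proof}

For Theorem \ref{critical}, let $\sigma=(1-s)/a<1/2$ and $\Lambda_t=(\eta/a)t^{1-s}$. We will see that in the time $\tau=a\log t$, the variables $y=x/\Lambda$ and $U=v/\Lambda^2$ follow
\begin{equation}\label{ode}
y'=-\sigma y-Ay/\sqrt U,\qquad U'=-(1+2\sigma)U+Q(y).
\end{equation}
Solutions in $\{y\ne0,\ U>0\}$ stay in this set and exist for all positive times. A \emph{trap} is a compact subset that the time-one flow maps into its own interior.

Suppose $Q(\hat x)>0$. For small $u_0$, the contraction principle gives a unique continuous solution, with $x$ near $\hat x$, of
\begin{equation}\label{volterra}
x(u)=\hat x-\frac1\sigma\int_0^u\frac{Ax(u')}{\sqrt{v(u')}}\,du',\qquad v(u)=\int_0^1Q\big(x(uw^\sigma)\big)\,dw,\qquad0\le u\le u_0 .
\end{equation}
With $u=e^{\sigma\tau}$, the pair $(y,U)=(x/u,v/u^2)$ solves \eqref{ode}. We call its forward extension the \emph{orbit of $\hat x$}. It is the unique solution with $(e^{\sigma\tau}y,e^{2\sigma\tau}U)\to(\hat x,Q(\hat x))$ as $\tau\to-\infty$. At each fixed $\tau$ it depends continuously on $(A,Q)$.

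Call $(A,Q)$ \emph{escaping} if the orbit of some $\hat x$ enters the interior of a trap. By continuous dependence, this property is open. It is preserved by $(A,Q)\mapsto(c_1A,c_2Q)$, which rescales $(y,U)$ to $(c_1y/\sqrt{c_2},c_1^2U)$. It is also preserved by $(A,Q)\mapsto(DA,D^2Q)$ for a positive diagonal matrix $D$, which rescales $U$ to $D^2U$.

\begin{lemma}\label{construct}
For every $\sigma\in(0,1/2)$ there is an escaping pair with $A$ positive definite.
\end{lemma}
\begin{proof}
The notation in this proof is local. Put $h_k=\sqrt{U_k}$ and $u_k=Q_k/U_k$, so that $(\log h_k)'=-\frac12-\sigma+\frac12u_k$. We define a compact set by finitely many inequalities. Call an inequality \emph{inward} if the flow points strictly into it whenever it holds with equality and all the others hold. If all of them are inward, the set is a trap. Two positive parameters, $Y$ and then $\omega$, are chosen last. All other constants are independent of them.

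\emph{Step 1: a planar system with ideal noise.}
Let $(Ay)_1=\omega y_2$ and $(Ay)_2=-\omega y_1$. Define
\[
h=\sqrt{h_1h_2},\qquad\ell=\log(h_1/h_2),\qquad(e^{\ell/4}y_1,e^{-\ell/4}y_2)=\sqrt N(\cos\vartheta,\sin\vartheta),\qquad\nu=N/h^2 .
\]
With $J=u_1\sin^2\vartheta+u_2\cos^2\vartheta$, direct differentiation gives
\begin{equation}\label{polar}
\begin{aligned}
\vartheta'&=\omega/h+\tfrac14(u_2-u_1)\sin\vartheta\cos\vartheta,&\qquad\ell'&=\tfrac12(u_1-u_2),\\
(\log h)'&=-\tfrac12-\sigma+\tfrac14(u_1+u_2),&(\log\nu)'&=1-\tfrac14(u_1+u_2)-\tfrac12J .
\end{aligned}
\end{equation}
Choose a smooth function $B:\mathbb R\to(0,\infty)$ so concentrated near $1$ that
\[
b:=\frac{\int_0^{2\pi}B(\cos^2\vartheta)\sin^2\vartheta\,d\vartheta}{\int_0^{2\pi}B(\cos^2\vartheta)\,d\vartheta}
\qquad\text{satisfies}\qquad c_0:=\tfrac12-\sigma-b(1+2\sigma)>0 .
\]
This is where $\sigma<1/2$ is used. For the moment, take the non-quadratic functions
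\begin{equation}\label{ideal}
Q_1=B(\cos^2\vartheta)N,\qquad Q_2=B(\sin^2\vartheta)N .
\end{equation}
Then $u_1=B(\cos^2\vartheta)\nu e^{-\ell}$ and $u_2=B(\sin^2\vartheta)\nu e^{\ell}$. By \eqref{polar}, the inequality $|\ell|\le\ell_0$ is inward for large $\ell_0$. Given $\ell_0$, we have $u_1,u_2\asymp\nu$, so $\nu_0\le\nu\le\nu_1$ is inward for small $\nu_0$ and large $\nu_1$. We also require $\nu_0<1/B(1/2)<\nu_1$.

These inequalities give $h_1\asymp h_2\asymp\norm{(y_1,y_2)}$. Thus $\norm{(y_1,y_2)}'\le-\sigma\norm{(y_1,y_2)}+C\omega$. So $\norm{(y_1,y_2)}\le Y$ is inward when $\omega/Y$ is small.

It remains to bound $h$ from below. Put $\kappa=h/\omega$. By \eqref{polar},
\[
\big(\log(\nu\kappa^{1+2b})\big)'=c_0+\tfrac12\big[b(u_1+u_2)-J\big].
\]
For fixed $(\ell,\nu)$, the last term has mean zero in $\vartheta$. As in the method of averaging \cite{khalil}, let $P(\vartheta,\ell,\nu)$ be a smooth periodic primitive of this term in $\vartheta$, and set
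\[
L=\log(\nu\kappa^{1+2b})-\frac{\kappa}{1+\kappa}P .
\]
For $\kappa\le1$, \eqref{polar} gives $L'=c_0+O(\kappa)$. Moreover, $L-(1+2b)\log\kappa$ is bounded for all $\kappa$. Hence $L\ge-L_0$ is inward for large $L_0$. This inequality implies $\omega/h\le C$, so all derivatives in \eqref{polar} are bounded.

The right-hand sides of \eqref{polar} are affine in $u_1,u_2$, and the inequalities above have uniform margins. So there is $\delta_1>0$ such that they all stay inward if the functions \eqref{ideal} are multiplied by arbitrary factors in $[1-\delta_1,1+\delta_1]$.

\emph{Step 2: storing the angle in a ratio of accumulators.}
Add two coordinates with $(Ay)_3=(Ay)_4=0$. The inequalities $|y_3|,|y_4|\le1$ are inward. Put $z=\Gamma\log(U_3/U_4)$ and replace \eqref{ideal} by
\begin{equation}\label{gated}
Q_1=B(z)N,\quad Q_2=B(1-z)N,\quad Q_3=\frac{U_3}{U_4}\Big(1+\frac{\cos^2\vartheta-z}{3}\Big)N,\quad Q_4=N .
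\end{equation}
Impose $|z-\cos^2\vartheta|\le\delta_2$. Here $\delta_2\le1$ is so small that $Q_1,Q_2$ differ from \eqref{ideal} by factors within $1\pm\delta_1/2$.

Since $Q_4\asymp Q_1$ and $(\log(U_4/U_1))'=u_4-u_1$, the inequality $|\log(U_4/U_1)|\le\ell_1$ is inward for large $\ell_1>|\log B(1/2)|$. Then $u_4\asymp1$. We have $z'=\Gamma u_4(\cos^2\vartheta-z)/3$, while $\vartheta'$ is bounded independently of $\Gamma$. So the inequality on $z$ is inward for large $\Gamma$. Fix $\Gamma$. There is now $\delta_3>0$ such that every inequality so far stays inward if the four functions \eqref{gated} are multiplied by factors within $1\pm\delta_3$.

Let $\varrho=(h_1,h_2,h_3)/h_4$. It ranges over a compact subset of $(0,\infty)^3$. We have $N\cos^2\vartheta=e^{\ell/2}y_1^2$, $N\sin^2\vartheta=e^{-\ell/2}y_2^2$ and $z\le2$. Therefore \eqref{gated} has the form
\[
Q_i=\varphi_{i1}(\varrho)y_1^2+\varphi_{i2}(\varrho)y_2^2\qquad(i\le4)
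\]
with positive continuous functions $\varphi_{il}$. At the point
\begin{equation}\label{rest}
y_1=y_2=1,\qquad U_1=U_2=2B(1/2),\qquad U_3=2e^{1/(2\Gamma)},\qquad U_4=2,
\end{equation}
we have $z=\cos^2\vartheta=1/2$ and $Q_i=U_i$ for all $i\le4$. Let $\hat\varrho$ be the value of $\varrho$ there.

\emph{Step 3: making the noise quadratic.}
By the Weierstrass theorem, choose polynomials $P_{il}$ such that $P_{il}^2/\varphi_{il}$ is within $1\pm\delta_3/2$ on the range of $\varrho$ and equals $1$ at $\hat\varrho$. We construct \emph{signals}. A signal is a linear function $f$ of $y$ that tracks a \emph{target} $f^*$, which is a monomial in $\varrho$ times $y_1$ or $y_2$. The signals $y_1$ and $y_2$ are their own targets.

Given a signal $f$ and an index $j\le3$, add two coordinates $q,p$ with
\[
(Ay)_q=-f,\qquad(Ay)_p=y_p-y_q,\qquad Q_q=Q_4,\qquad Q_p=Q_j .
\]
The new signal is $e=y_q-y_p$, with target $e^*=\varrho_jf^*$. It obeys
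\begin{equation}\label{lag}
e'=-\sigma e+f/h_q-e/h_p .
\end{equation}
After finitely many such additions, every monomial of every $P_{il}(\varrho)y_l$ is a target. Replacing targets by signals turns $P_{il}(\varrho)y_l$ into a linear form $F_{il}(y)$. Our final choice is
\[
Q_i=F_{i1}^2+F_{i2}^2\qquad(i\le4).
\]
All the $Q_k$ are now positive semidefinite quadratic forms.

For each added pair, impose
\[
|U_q/U_4-1|\le\delta_4,\qquad|U_p/U_j-1|\le\delta_4,\qquad|e-e^*|\le\delta_eh_4,\qquad|y_q|\le Y_1 .
\]
The first is inward because $(U_q/U_4)'=u_4(1-U_q/U_4)$, and the second likewise. They imply $|fh_p/h_q-e^*|\le C_1(\delta_f+\delta_4)h_4$, with a constant $C_1$ valid for all tolerances below $1/2$. Set $\delta_{y_1}=\delta_{y_2}=0$ and, recursively, $\delta_e=2C_1(\delta_f+\delta_4)$. Take $\delta_4$ so small that all tolerances are below $1/2$ and $Q_1,\dots,Q_4$ differ from \eqref{gated} by factors within $1\pm\delta_3$. Then the inequalities of Steps 1 and 2 are inward.

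Since $y_q'=-\sigma y_q+f/h_q$ and $f/h_q$ is bounded, $|y_q|\le Y_1$ is inward once $\sigma Y_1$ exceeds that bound. The quantities $e/h_4$, $(\log h_4)'$ and $(e^*/h_4)'$ are bounded, the last because $\omega/h\le C$. So \eqref{lag} gives
\[
\Big(\frac{e-e^*}{h_4}\Big)'=-\frac1{h_p}\cdot\frac{e-fh_p/h_q}{h_4}+O(1).
\]
When $|e-e^*|=\delta_eh_4$, the first term points inward and has size at least $\delta_e/(2h_p)\ge c\delta_e/Y$. We now take $Y$ small. For all sufficiently small $\omega>0$, the inequalities then define a trap.

\emph{Step 4: entering the trap.}
Let $\hat x_1=\hat x_2=1$ and $\hat x_3=\hat x_4=0$. For each added pair, let $\hat x_q=0$ and choose $\hat x_p$ so that the signal equals its target at \eqref{rest}. Then $Q_1(\hat x),\dots,Q_4(\hat x)$ are the values $U_1,\dots,U_4$ in \eqref{rest}. In particular $Q(\hat x)>0$.

For $\omega=0$ the orbit of $\hat x$ is explicit. We have $U=e^{-2\sigma\tau}Q(\hat x)$, each signal equals $e^{-\sigma\tau}$ times its value at $\hat x$, and $y_q$ is the constant $f/(\sigma h_q)$. Indeed, the last two terms of \eqref{lag} cancel. At a large time $\tau_*$, this orbit strictly satisfies all the inequalities that do not involve $L$. By continuity, the same is true for small $\omega>0$. The inequality $L>-L_0$ then holds too, because $h(\tau_*)/\omega\to\infty$ as $\omega\to0$. Thus $(A,Q)$ is escaping.

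\emph{Step 5: positive definiteness.}
In the order of construction, $A$ is block lower triangular. Its diagonal blocks are a skew $2\times2$ matrix and the scalars $0$ and $1$. By openness we may replace $A$ by $A+\delta I$ for a small $\delta>0$, which makes these blocks positive definite. Let $D$ equal $\iota^{2i}$ on the $i$-th block. As $\iota\to0$, the matrix $D^{1/2}AD^{-1/2}$ tends to the block diagonal part of $A$. So $DA$ is positive definite for small $\iota$, and $(DA,D^2Q)$ is escaping.
\end{proof}

The last lemma is an instance of the ODE method \cite{borkar}. It is deterministic because the problem is balanced.

\begin{lemma}\label{track}
Use the schedule of Theorem \ref{critical} on a balanced problem. If the orbit of $\hat x$ enters the interior of a trap, then Adam-TD escapes from $X\hat x$ for all large $X$.
\end{lemma}
\begin{proof}
All estimates are uniform over sample paths. The schedule gives $W_t\sim Ct^a$ and $w_{t+1}/w_t=1+O(1/t)$. So the maximum and the total variation of $(w_j/W_t)_{j\le t}$ tend to zero.

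\emph{Initial phase.}
Suppose $x_j/X$ lies in a small ball around $\hat x$ for all $j\le t$. By \eqref{weighted}, \eqref{abel} and $Q(\hat x)>0$, we have $v_t\ge cX^2$ for $t\ge t_*$, where $t_*$ does not depend on $X$. The steps before $t_*$ are bounded independently of $X$, since $g_j^2\le W_tv_t/w_j$ for $j\le t$. The later steps are $O(\alpha_t)=O(\Lambda_{t+1}-\Lambda_t)$. Hence the piecewise linear maps $\Lambda_t/X\mapsto x_t/X$, extended by $\hat x$ near zero, are uniformly Lipschitz and stay in the ball on a fixed interval $[0,u_0]$.

Let $x(\cdot)$ be a uniform limit along any sequence of sample paths and values $X\to\infty$. Suppose $\Lambda_t/X\to u>0$. By \eqref{abel},
\[
v_t/X^2=\sum_{j\le t}(w_j/W_t)\,Q(x_j/X)+o(1).
\]
Since $W_t$ is asymptotically proportional to $\Lambda_t^{1/\sigma}$, this converges to the function $v(u)$ in \eqref{volterra}.

On any interval $[u',u]$ with $u'>0$, the weights $\alpha_jX/h_j$ have maximum and total variation tending to zero. By \eqref{mom} and \eqref{abel}, we may therefore replace $m_j$ by $Ax_j$ in the sum of the steps, with error $o(X)$. Also $\alpha_j\sim(\Lambda_{j+1}-\Lambda_j)/\sigma$. Letting $u'\to0$ shows that $x(\cdot)$ solves \eqref{volterra}.

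Put $(y_t,U_t)=(x_t/\Lambda_t,v_{t-1}/\Lambda_t^2)$. By uniqueness in \eqref{volterra}, at the first time with $\Lambda_t\ge u_0X/2$ this pair converges to a point of the orbit of $\hat x$ as $X\to\infty$.

\emph{Later phase.}
While $(y_t,U_t)$ stays in a compact subset of $\{U>0\}$, we have $\max_{j\le t}\norm{x_j}=O(\Lambda_t)$, and hence $m_t=O(\Lambda_t)$. Then \eqref{alg} gives
\begin{align*}
y_{t+1}-y_t&=\frac at\Big(-\sigma y_t-\frac{m_t/\Lambda_t}{\sqrt{U_t}}+o(1)\Big),\\
U_{t+1}-U_t&=\frac at\big(-(1+2\sigma)U_t+(A(Z_t)y_t)^2+o(1)\big).
\end{align*}
Both increments are $O(1/t)$. By \eqref{mom} and \eqref{abel}, replacing $m_t/\Lambda_t$ by $Ay_t$ and $(A(Z_t)y_t)^2$ by $Q(y_t)$ changes their partial sums over $[T,CT]$ by $O(1/T)$. By Gronwall's inequality, the iterates follow \eqref{ode} over bounded intervals of $\tau=a\log t$. The error is $o(1)$ as $T\to\infty$, uniformly over compact sets of starting points.

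So for large $X$ the iterates enter the trap. The time-one image of the trap has positive distance from its complement. Hence the iterates return to the trap after each further unit of $\tau$, and in between they stay in a fixed compact subset of $\{y\ne0,\ U>0\}$. Thus $\norm{x_t}\asymp\Lambda_t$.
\end{proof}

\section{Proofs of the Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{conv}}

Fix a path satisfying \eqref{disc}, and let Lemma \ref{block} hold for $n\ge n_0$. Put $\psi_n=\sqrt{W_{t_n}}\Psi_n$ and $Y_{i,n}=\prod_{l=i}^{n-1}(1-c/M_l)$. By {\bf (SC)}, $\sqrt{W_{t_n}/W_{t_i}}\le Cn/i$ for $i\le n$. Unrolling \eqref{b1} gives
\begin{equation}\label{unroll}
\psi_n\le CnY_{n_0,n}+C\sum_{i=n_0}^{n-1}\frac ni\,Y_{i+1,n}\,\zeta_i^2 .
\end{equation}
Take the maximum of \eqref{b2} over the blocks up to $n$, and divide by $M_n$. With \eqref{b3}, this gives
\begin{equation}\label{Mbound}
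M_n\le C\max_{i\le n}\psi_i+C\log^5n .
\end{equation}
We use these two inequalities repeatedly.

By \eqref{b3}, $\sum_i\zeta_i^2/i<\infty$. So $\psi_n=O(n)$ and $M_n=O(n)$. Then $\sum_n1/M_n=\infty$, and $Y_{i,n}\to0$ for each $i$. Dominated convergence in \eqref{unroll} gives $\psi_n=o(n)$, and hence $M_n=o(n)$.

Now $c/M_l\ge1/l$ for large $l$, so $Y_{i,n}\le Ci/n$. By \eqref{unroll} and \eqref{b3}, $\psi_n=O(\log^5n)$. Hence $M_n=O(\log^5n)$.

Consequently, the first term of \eqref{unroll} and the terms with $i<n/2$ decay faster than any power of $n$. For the other terms, use $Y_{i+1,n}\le(1-c/M_n)^{n-1-i}$ and the second bound in \eqref{b3}. This gives $\psi_n\le CM_n^3\alpha_{t_n}\log t_n$. By \eqref{b2},
\[
\max_{t_n\le j\le t_{n+1}}\norm{e_j}^2\le CM_n^4\,\alpha_{t_n}\log t_n .
\]
The right-hand side tends to zero. So $M_n$ is bounded, and the same display is the claimed rate. \qed

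\subsection{Proof of Corollary \ref{avg}}

We have $t\rho_{2t}\le\log(W_{2t}/W_t)\le C$, so (R3) forces $s\ge1/2$. By Theorem \ref{conv}, $m_t$ and $h_t$ are almost surely bounded. Each coordinate of $h_t/\alpha_t=(H_t/\alpha_t)/\sqrt{W_t}$ is a ratio of non-decreasing sequences. By \eqref{doubling}, its total variation on $[T,2T]$ is $O(T^s)$. Using \eqref{mom}, summing by parts, and applying Theorem \ref{conv} on dyadic intervals, we get
\[
\sum_{t\le T}g_t=\sum_{t\le T}\frac{h_t}{\alpha_t}(e_t-e_{t+1})+O(1)=O\big(T^{s/2}\sqrt{\log T}\big)=o(\sqrt T).
\]

Let $\mathcal P$ be the transition operator of $(Z_t)$, and let $\hat A$ solve $\hat A-\mathcal P\hat A=A(\cdot)-A$. Then
\[
\sum_{t\le T}(A(Z_t)-A)e_t=\sum_{t\le T}\big(\hat A(Z_{t+1})-\mathcal P\hat A(Z_t)\big)e_t+\sum_{t\le T}\big(\hat A(Z_t)-\hat A(Z_{t+1})\big)e_t .
\]
The first sum on the right is a martingale. Since $\sum_t\norm{e_t}^2/t<\infty$, it is $o(\sqrt T)$ almost surely by martingale convergence and Kronecker's lemma. The second is $O(1+\sum_{t\le T}\norm{\Delta_t})=O(T^{1-s})$. From $g_t=Ae_t+(A(Z_t)-A)e_t+g(x^*,Z_t)$ we obtain
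\[
TA(\bar x_T-x^*)=-\sum_{t\le T}g(x^*,Z_t)+O(T^{1-s})+o(\sqrt T)\qquad\text{almost surely.}
\]
Both claims follow from the law of the iterated logarithm and the central limit theorem for finite irreducible chains. \qed

\subsection{Proof of Theorem \ref{short}}

\emph{(i) The problem.}
In this paragraph, subscripts denote the coordinates of $x\in\mathbb R^2$. Let
\[
Ax=(x_2,-x_1),\qquad Q_1=x_1^2+x_1x_2+x_2^2,\qquad Q_2=x_1^2-x_1x_2+x_2^2,\qquad f(x)=-Ax/\sqrt{Q(x)} .
\]
The polar angle $\psi$ increases strictly along $\dot x=f(x)$. Also $\langle x,f(x)\rangle=x_1x_2(Q_2^{-1/2}-Q_1^{-1/2})$ is positive off the axes. So $k(\psi)=d\log\norm x/d\psi$ has a positive mean $\bar k$. The function
\[
F(x)=\norm x\exp\Big(-\int_0^\psi(k-\bar k)\Big)
\]
is smooth away from $0$, is homogeneous of degree one, and satisfies $dF/d\psi=\bar kF$ along the flow. By homogeneity,
\begin{equation}\label{chetaev}
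\langle\nabla F(x),f(x)\rangle\ge c>0\qquad(x\ne0).
\end{equation}
This property survives small perturbations of $(A,Q)$ and multiplication of either by a positive scalar. Add a small multiple of $I$ to $A$ and apply Lemma \ref{realize}. We get a balanced problem whose moments, again called $(A,Q)$, satisfy \eqref{chetaev} with $Q_1,Q_2$ positive definite. Let $L=\max_z\norm{A(z)}$.

\emph{The windows.}
Unprimed constants below depend only on the problem. Primed ones may also depend on $\beta$ and the schedule. We choose, in order, a small $\delta=a_*$ depending only on the problem, and large numbers $M$, $\Xi$ and $t_*$. For $t\ge t_*$ let $n=\lceil M/\rho_t\rceil$. Since $r<1$, we have $n=o(t)$. So we may assume that $\rho_t\le\delta$, and that on $[t,t+n]$ the ratios $\alpha_j/\alpha_t$ and $\rho_j/\rho_t$ are as close to $1$ as we wish. The weights $w_j$ are non-decreasing there, because $1/\rho_{j+1}-1/\rho_j\le1$ for large $j$.

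Write $X=\norm{x_t}$, and call $t$ \emph{good} if
\[
\norm{m_{t-1}}\le2LX,\qquad v_{t-1}\le4L^2X^2,\qquad F(x_t)\ge\Xi(1+\alpha_t/\rho_t).
\]
By Lemma \ref{logpot}, the movement before $t_*$ is bounded independently of the initial point. So $t_*$ is good when the initial point is large.

Let $t$ be good, and suppose that $\norm{x_i-x_t}\le\delta X$ for $t\le i\le j$, where $j<t+n$. Put $\Theta_j=W_{t-1}/W_j$. By \eqref{weighted} and \eqref{abel},
\begin{equation}\label{vwindow}
v_j=\Theta_jv_{t-1}+(1-\Theta_j)\big(Q(x_t)+O(\delta X^2)\big)+O(\rho_tX^2).
\end{equation}
Let $b_j=\min\{1,\rho_t(j-t+1)\}$, so that $1-\Theta_j\ge cb_j$. Then $v_j\ge cb_jX^2$ as soon as $j-t$ exceeds a constant. Using Lemma \ref{logpot} for the remaining $j$, we get $|m_j|/h_j\le C'/\sqrt{b_j}$. The first $\ell$ steps of the window therefore move $x$ by at most
\begin{equation}\label{move}
C'\alpha_t(\ell+1/\rho_t).
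\end{equation}
For $\ell\le n$ and large $\Xi$, this is at most $\delta X$. By induction, the supposition holds on the whole window.

For $j-t\ge\sqrt M/\rho_t$ we have $\Theta_j\le\delta$. We may also assume $\epsilon\le\delta X$. So \eqref{vwindow} gives $h_j=\sqrt{Q(x_t)}\,(1+O(\delta))$ for these $j$. By balance and \eqref{mom}, the sum of $m_j-Ax_t$ over them is $O(\delta nX)+O'(X)$, and $\norm{m_j}\le2LX$ throughout. Bounding the earlier steps by \eqref{move}, we obtain
\[
x_{t+n}-x_t=n\alpha_t\big[f(x_t)+O(\delta)+O'(M^{-1/2})\big].
\]
On the ball of radius $\delta X$ around $x_t$, we have $\nabla F=\nabla F(x_t)+O(\delta)$. Thus \eqref{chetaev} gives
\[
F(x_{t+n})\ge F(x_t)+cn\alpha_t\ge\Xi+(\Xi+cM)\alpha_t/\rho_t\ge\Xi(1+\alpha_{t+n}/\rho_{t+n}),
\]
where the last step holds for large $t_*$. The other two conditions hold at $t+n$ because $\beta^n,\Theta_{t+n-1}\le\delta$ and $\norm{g_j}\le(1+\delta)LX$. So $t+n$ is good.

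Each window increases $F$ by at least $cn\alpha_t$ and moves $x$ by at most $C'n\alpha_t$. Hence $\norm{x_t}\asymp t^{1-s}$.

\medskip
\emph{(ii)} We carry the mechanism of \cite{reddi}, in which a rare large update is suppressed, over to TD. Let $\theta=1-a$. The chain passes through $n$ states with features $\psi_i=(2/\gamma)^i$, then through $N$ or $N+1$ states with feature zero, chosen at random, and repeats. The update is $-\psi_i^2x$ in state $i<n$, is $\psi_n^2x$ in state $n$, and is zero elsewhere. By Lemma \ref{logpot}, $|m_t|/h_t\le C_1$ with $C_1$ independent of $n$ and $N$. By symmetry, assume $x_1>0$.

Suppose a cycle starts at time $t$ with $x_t=X$ large. The steps are bounded, and any updates in the preceding $N$ steps vanish. So
\[
|m_{t-1}|\le2\beta^N\psi_n^2X,\qquad v_{t-1}\le v_0+2\theta^N\psi_n^4X^2 .
\]
Given $n$, choose $N$ so that these bounds are at most $(1-\beta)X/2$ and $X^2$ for large $X$. In each state $i<n$ we then have, inductively,
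\[
X\le x\le2X,\qquad -m\ge(1-\beta)\psi_i^2X/2,\qquad h\le3\psi_i^2X .
\]
Let $\alpha$ be the base learning rate when state $n$ is reached. The first $n-1$ steps increase $x$ by at least $(n-1)(1-\beta)\alpha/6$. After state $n$, the ratio $|m|/h$ is multiplied by at most $\beta/\sqrt\theta<1$ at each step. So the rest of the cycle decreases $x$ by at most $C_1\alpha/(1-\beta/\sqrt\theta)$.

For large $n$, every full cycle therefore increases $x$ by at least $\alpha$. An initial partial cycle changes $x$ by a bounded amount, and every step is $O(\alpha_t)$. Hence $x_t\asymp t^{1-s}$. \qed

\subsection{Proof of Theorem \ref{critical}}

Here $\sigma=(1-s)/a<1/2$. Lemma \ref{construct} gives an escaping pair with $A$ positive definite. Being escaping is open and invariant under positive scalar multiples. So Lemma \ref{realize} gives a balanced problem whose moments are escaping. Apply Lemma \ref{track}. \qed

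\subsection{Proof of Corollary \ref{iff}}

If $r>1$, then $W_t$ is bounded. If $r=1$, then $W_t\asymp t^a$. If $r<1$, then $W_t$ grows faster than any power. So {\bf (SC)} holds exactly in the stated cases. In those cases $1\le r\le2s$ gives (R1)--(R3), and Theorem \ref{conv} applies. The remaining cases are $r<1$, covered by Theorem \ref{short}, and $r=1$ with $a>2(1-s)$, covered by Theorem \ref{critical}. \qed

\end{document}
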